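\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\rev}{\operatorname{rev}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sib}{\operatorname{sib}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}

\title{Hierarchical Clustering via Noisy Local Search:\\ The Metropolis Process Beats $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

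\begin{abstract}
We study local search for the Moseley--Wang revenue of a hierarchical clustering. Jowhari (2024) showed that every tree which is locally optimal under the {\em interchange} operation is a $1/3$-approximation. The average link algorithm and a random tree have the same guarantee.

Our main result is that noise breaks this barrier. We consider the Metropolis process, which proposes a random interchange and sometimes accepts an unprofitable one. At a suitable fixed temperature it finds a $(1/3+c)$-approximation in polynomial time with high probability, where $c>0$ is a small absolute constant. This holds for every nonnegative similarity function on sufficiently many points, and from every initial tree. More generally, let $W$ be the total similarity of the $n$ points and fix $\eps>0$. If the optimal revenue is at least $(1/3+\eps)nW$ and $n$ is large, then at a temperature depending on $\eps$ the process reaches $(1/3+\Omega(\eps^3))nW$. The analysis does not require the process to mix.

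We also show that larger neighborhoods cannot replace noise. For every neighborhood of size $2^{o(n)}$ that does not depend on the similarities, there are local optima whose approximation ratio is at most $1/3+o(1)$.
\end{abstract}

\section{Introduction}
A hierarchical clustering is a family of nested clusters, drawn as a rooted tree whose leaves are the data points. Most methods build this tree once, either bottom-up or top-down. A third possibility is to begin with a complete tree and keep rearranging it. This paper asks how good a tree such rearrangements are guaranteed to find.

\subsection{The revenue of a hierarchy}
The input is a symmetric function $w:[n]\times[n]\to\mathbb{R}_{\ge0}$ of pairwise similarities. We take $w(i,i)=0$ and assume that $W=\sum_{i<j}w(i,j)$ is positive. A {\em HC tree} is a rooted, unordered, full binary tree whose leaves are labeled bijectively by $[n]$. Let $|T_{i,j}|$ be the number of leaves below the lowest common ancestor of $i$ and $j$ in $T$, with $|T_{i,i}|=1$. Moseley and Wang \cite{MW17} proposed to maximize
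$$\rev(T)=\sum_{i<j}w(i,j)\,(n-|T_{i,j}|),$$
which equals $nW$ minus the cost function of Dasgupta \cite{Das16}. We use the normalized quantities
$$\val(T)=\frac{\rev(T)}{nW}\in[0,1],\qquad \opt=\max_T\val(T).$$
A uniformly random tree has expected revenue $\frac{n-2}{3}W$, and no tree has more than $(n-2)W$. Thus the ratio $1/3$ is available without reading the input. In the worst case, the popular average link algorithm does no better.

\begin{fact}\label{fact:AL}
\cite{MW17,CCN19} The average link tree has revenue at least $\frac{n-2}{3}W$. There are inputs on which its value is $1/3+o(1)$ while $\opt=1-o(1)$.
\end{fact}

\subsection{Local search with noise}
An {\em interchange} replaces a subtree of the form $((X,Y),Z)$ by $((X,Z),Y)$ or by $((Y,Z),X)$. Every HC tree admits $2(n-2)$ interchanges. They lead to distinct trees, called its {\em neighbors}, and this relation is symmetric. Jowhari \cite{Jow24} proposed to apply interchanges as long as they increase the revenue, and proved the following.

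\begin{fact}\label{fact:J}
\cite{Jow24} A tree with no better neighbor has revenue at least $\frac{n-2}{3}W$. The average link tree has no better neighbor.
\end{fact}

This leaves two difficulties. By Facts \ref{fact:AL} and \ref{fact:J}, a local optimum can be essentially as bad as a random tree. Moreover, the analysis does not bound the number of steps needed to reach a local optimum, a question raised in \cite{Jow24}. We remove both difficulties by using the classical Metropolis acceptance rule \cite{MRR53,KGV83}. The moves and the objective function stay the same.

\begin{definition}\label{def:search}
One step of the {\em noisy local search} with parameter $\beta>0$ acts on a tree $T$ as follows. With probability $1/2$ it does nothing. Otherwise it picks a uniformly random neighbor $T'$ and moves to it with probability
$$\min\Big\{1,\ \exp\Big(\beta\cdot\frac{\rev(T')-\rev(T)}{2W}\Big)\Big\}.$$
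The output of a run is the best tree visited.
\end{definition}

With the data structure of \cite{Jow24}, a step takes $O(n)$ arithmetic operations after $O(n^2)$ pre-processing.

\paragraph{Our contributions.}
We show that the noisy local search beats a random tree by a constant margin whenever some tree does. Fix $\eps>0$ and let $n$ be sufficiently large. If $\opt\ge1/3+\eps$, then for a suitable $\beta=\Theta(1/\eps)$ a run of $n^8$ steps finds a tree of value $1/3+\Omega(\eps^3)$ with high probability (Theorem \ref{thm:main}). The initial tree is arbitrary, and we assume nothing about density, degrees or the range of the weights. Consequently, one absolute value of $\beta$ gives an approximation ratio strictly above $1/3$ on all large inputs (Corollary \ref{cor:ratio}).

We then show that no fixed neighborhood of subexponential size gives such a guarantee without noise (Theorem \ref{thm:gap}). Suppose that each tree may be compared with $2^{o(n)}$ other trees, chosen in any way that does not depend on $w$. Then some input has a local optimum of value at most $1/3+o(1)$ while $\opt=1-o(1)$. In terms of the guarantee from a worst-case initial tree, $2(n-2)$ neighbors with noise are therefore stronger than any $2^{o(n)}$ neighbors without it.

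Our gain over $1/3$ is a very small constant, and it does not improve the ratios obtained by semidefinite programming. What it improves is the guarantee of local search.

\subsection{Related Works}
Charikar, Chatziafratis and Niazadeh \cite{CCN19} first passed the ratio $1/3$, obtaining $0.336$. This was raised to $0.4246$ in \cite{CYL20} and to $0.585$ in \cite{AAV20}. All three algorithms use semidefinite programming. A ratio of $0.585$ by itself promises nothing beyond a random tree when $\opt\le0.569$, whereas Theorem \ref{thm:main} applies to every fixed value of $\opt$ above $1/3$. The divisive local search of \cite{MW17} has a guarantee that tends to $1/3$. Before \cite{Jow24}, Arslan and Koditschek \cite{AK14} used interchanges to make a hierarchy locally consistent with a linkage function.

Classical positive results on the Metropolis process concern matchings \cite{SH88} and planted bisections \cite{JS98}. The work closest to ours in method is that of Liu, Mohanty, Raghavendra, Rajaraman and Wu \cite{LMR24}. They observe that a reversible chain reaches a {\em locally stationary} distribution in polynomial time even if it mixes slowly. They apply this to independent sets and cuts in triangle-free graphs and to planted models. See \cite{BCE22} for a continuous analogue, and \cite{HMRW24} for the question of worst-case approximation by simulated annealing. Section \ref{sec:eq} applies the idea of \cite{LMR24} to trees, using a discrete-time entropy estimate of the kind proved by Miclo \cite{Mic97} and the leaf moves of Aldous \cite{Ald00}. Section \ref{sec:unstable} uses a discrete form of the standard identity $\E[(\partial V)^2]=\E[\partial^2V]$ for a density $e^{-V}$. The main new ingredient is in Section \ref{sec:disorder}. There we exploit the freedom of a tree to grow a new subtree at its root, which is what allows arbitrary weights and arbitrary initial trees.

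\section{Analyzing the noisy local search}\label{sec:main}
In this section we state the guarantees and reduce them to a single inequality.

\begin{theorem}\label{thm:main}
There are absolute constants $K_0,c>0$ with the following property. Fix $\eps\in(0,1)$ and $\beta\in[K_0/\eps,\,2K_0/\eps]$, and let $n\ge n_0(\eps,\beta)$. For every $w$ with $\opt\ge1/3+\eps$ and every initial tree, $n^8$ steps of the noisy local search output a tree of value at least $1/3+c\eps^3$ with probability at least $1-e^{-c\eps^3n}$.
\end{theorem}

\begin{corollary}\label{cor:ratio}
There are absolute constants $\beta,c',n_0>0$ such that for $n\ge n_0$, for every $w$ and every initial tree, $n^8$ steps of the noisy local search output a tree of value at least $(1/3+c')\opt$ with probability $1-e^{-\Omega(n)}$.
\end{corollary}

Since the initial tree is arbitrary, $\eps$ need not be known. Simulated annealing that spends $n^8$ steps at each power of two $\beta\in[1,n]$ satisfies the conclusion of Theorem \ref{thm:main} for every fixed $\eps$ and large $n$. Both results follow from the next theorem.

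\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $K\ge1$ with the following property. Fix $\beta\ge1$. Let $T$ be the tree after a number of steps chosen uniformly from $\{0,\dots,n^7-1\}$, and let $\delta=\E\val(T)-1/3$ and $\delta_+=\max\{\delta,0\}$. Then
$$\delta\ge-o(1)\qquad\text{and}\qquad \opt-\frac13\le K\Big(\frac1\beta+\sqrt{\beta\delta_+}\Big)+o(1).$$
The $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $w$ and in the initial tree.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:ratio}]
Let $K_0=4K$ and $c=1/(64K^3)$. For large $n$, Theorem \ref{thm:tradeoff} gives $K\sqrt{\beta\delta_+}\ge\eps/2$, and hence $\delta\ge2c\eps^3$. Since $\val\le1$, we get $\Pr[\val(T)\ge1/3+c\eps^3]\ge c\eps^3$. Split the run into $n$ phases of $n^7$ steps. Whatever happened before it, each phase visits such a tree with probability at least $c\eps^3$. This proves Theorem \ref{thm:main}.

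For the corollary take $\eps=1/3$ and $\beta=3K_0$. If $\opt\ge2/3$, use Theorem \ref{thm:main} and $\opt\le1$. Otherwise, the bound $\delta\ge-o(1)$ and the same argument with phases give a tree of value at least $0.3\ge0.45\opt$.
\end{proof}

The proof of Theorem \ref{thm:tradeoff} has three parts. First, almost every single leaf is in equilibrium given the rest of the tree (Section \ref{sec:eq}). Second, if $\delta$ is small, these equilibria are nearly uniform, so the tree is disordered (Section \ref{sec:disorder}). Third, disorder is unstable when a good tree exists and $\beta$ is large (Section \ref{sec:unstable}). We begin with some notation.

Let $d_i=\sum_jw(i,j)$. Scaling $w$ changes neither the process nor $\val$, so we assume $W=n/2$, that is, $\sum_id_i=n$. Put
$$k_T(i,j)=1-\frac{|T_{i,j}|}{n},\qquad H(T)=\sum_{i<j}w(i,j)k_T(i,j)=\frac n2\val(T).$$
For $S\subseteq[n]$, let $H_S$ be the part of this sum over the pairs that meet $S$. The process is reversible with respect to the distribution $\pi(T)\propto e^{\beta H(T)}$. Let $\nu$ be the law of the tree in Theorem \ref{thm:tradeoff}, and let $f=\nu/\pi$. Unless stated otherwise, $\E$ and $\Pr$ refer to $\nu$.

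We write $ij|l$ if $l$ is not below the lowest common ancestor of $i$ and $j$. For three distinct points exactly one of $ij|l$, $il|j$ and $jl|i$ holds. If $ij|l$ holds, we say that the triple {\em pays} $w(i,j)$. Then $\rev(T)=nH(T)$ is the total payment of all triples. Let $c_i(T)$ be $1/n$ times the payment of the triples that contain $i$. Thus
\begin{equation}\label{eq:ci}
c_i(T)=\sum_{j}w(i,j)k_T(i,j)+\frac1n\sum_{j<l:\ jl|i}w(j,l),\qquad 0\le c_i(T)\le d_i+\frac12 .
\end{equation}

Let $C=\lceil\sqrt{\ln n}\,\rceil$. A point $i$ is {\em light} if $d_i\le C$. The set $L$ of light points has size at least $(1-1/C)n$, and we write $\bar L$ for its complement. Throughout the proof, $\beta\ge1$ is fixed and $n$ is sufficiently large in terms of $\beta$. The notation $O(\cdot)$ hides absolute constants only, while $\Ot(\cdot)$ hides factors $e^{O(\beta C)}=n^{o(1)}$. All estimates are uniform in $w$ and in the initial tree.

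Let $T^{-i}$ be the tree obtained by deleting the leaf $i$ and suppressing its parent. The {\em fiber} $F_i(T)$ is the set of trees $T'$ with $T'^{-i}=T^{-i}$. They are obtained by inserting $i$ above one of the $m=2n-3$ nodes of $T^{-i}$.

\begin{observation}\label{obs:fiber}
Fibers have the following properties.
\begin{enumerate}[(a)]
\item $F_i(T)$ is connected by interchanges.
\item On $F_i(T)$, $\pi$ is proportional to $e^{\beta c_i}$. If $i$ is light, it varies there by a factor $\Ot(1)$.
\item Let $j\ne i$, and let $R$ be $T$ with both $i$ and $j$ deleted. After two trees are discarded from $F_i(T)$, deleting $j$ maps the others bijectively onto the $m-2$ trees obtained by inserting $i$ into $R$.
\end{enumerate}
\end{observation}

\begin{proof}
The insertions of $i$ above a node and above one of its children differ by one interchange, which gives (a). The payment of a triple without $i$ depends only on $T^{-i}$, which gives (b). For (c), discard the insertions above $j$ and above its parent. The remaining nodes of $T^{-i}$ are exactly the nodes of $R$.
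\end{proof}

\section{Light leaves are in equilibrium}\label{sec:eq}
Let $\nu_i$ be the law obtained by drawing $T$ from $\nu$ and then resampling it from $\pi$ conditioned on $F_i(T)$. Let $\tau_{ij}T$ be the tree $T$ with the labels $i$ and $j$ exchanged.

\begin{lemma}\label{lem:eq}
There is $\xi=\Ot(n^{-3/2})$ such that for all distinct light points $i$ and $j$,
$$\|\nu-\nu_i\|_1\le\xi\qquad\text{and}\qquad\sum_T\pi(T)\,|f(T)-f(\tau_{ij}T)|\le\xi .$$
Moreover, $\pi(\tau_{ij}T)/\pi(T)=\Ot(1)$ for every $T$.
\end{lemma}

\begin{proof}
Let $P$ be the transition matrix. Let $f_t$ be the density with respect to $\pi$ after $t$ steps, and let $I_t=\sum_T\pi(T)f_t(T)\ln f_t(T)\ge0$. There are at most $(2n)^n$ trees and $0\le H\le n/2$, so $I_0=\Ot(n)$.

For $g\ge0$ on a probability space with mean $\bar g$, let $\Ent(g)$ be the mean of $g\ln(g/\bar g)$. Then $\Ent(g)\ge\Var(\sqrt g)$. Indeed, suppose that $\bar g=1$ and let $s$ be the mean of $\sqrt g$. The inequality $g\ln g\ge2(g-\sqrt g)$ gives $\Ent(g)\ge2(1-s)\ge1-s^2$.

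By reversibility, $f_{t+1}(T)=\sum_{T'}P(T,T')f_t(T')$. Using $P(T,T)\ge1/2$ we obtain
$$I_t-I_{t+1}=\sum_T\pi(T)\Ent_{P(T,\cdot)}(f_t)\ge\frac12\sum_{T,T'}\pi(T)P(T,T')\big(\sqrt{f_t(T)}-\sqrt{f_t(T')}\big)^2 .$$
The function $(\sqrt x-\sqrt y)^2$ is convex, and $f$ is the average of $f_0,\dots,f_{n^7-1}$. For neighbors we have $\pi(T)P(T,T')\ge\min\{\pi(T),\pi(T')\}/(4n)$. Averaging over $t$ therefore gives
\begin{equation}\label{eq:dirichlet}
\sum_{\text{neighbors }\{T,T'\}}\min\{\pi(T),\pi(T')\}\big(\sqrt{f(T)}-\sqrt{f(T')}\big)^2\le\frac{4nI_0}{n^7}=\Ot(n^{-5}).
\end{equation}

Fix a light point $i$. Its fibers partition the set of trees. For a fiber $F$, let $a_F$ and $b_F$ be the maximum and minimum of $\sqrt f$ on $F$. They are attained at the ends of a path in $F$ with fewer than $m$ interchanges, and $\pi(F)=\Ot(n)\min_F\pi$. The Cauchy--Schwarz inequality along these paths and (\ref{eq:dirichlet}) give $\sum_F\pi(F)(a_F-b_F)^2=\Ot(n^{-3})$.

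Let $\omega_i(T)=a_F^2-b_F^2$ for $F=F_i(T)$. We have $\omega_i=(a_F-b_F)^2+2b_F(a_F-b_F)$ and $\sum_F\pi(F)b_F^2\le1$. Applying Cauchy--Schwarz again,
\begin{equation}\label{eq:osc}
\sum_T\pi(T)\,\omega_i(T)=\Ot(n^{-3/2}).
\end{equation}
The density of $\nu_i$ at $T$ is an average of $f$ over $F_i(T)$, so the first claim follows.

Now move $i$ in $T$ so that it becomes the sibling of $j$. The resulting tree lies in both $F_i(T)$ and $F_j(\tau_{ij}T)$. Hence $\pi(T)$ and $\pi(\tau_{ij}T)$ agree up to a factor $\Ot(1)$, and
$$|f(T)-f(\tau_{ij}T)|\le\omega_i(T)+\omega_j(\tau_{ij}T).$$
The remaining claim follows from (\ref{eq:osc}).
\end{proof}

\section{Low revenue forces disorder}\label{sec:disorder}
The average of $\E c_i$ over all points is $3\E H/n=\frac12+\frac32\delta$. On the other hand, a light leaf can always obtain $c_i\ge\frac12-o(1)$ by moving to the top of the tree. The next lemma turns this option into a sharp bound. For light $i$ let
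$$Z_i(T)=\frac1m\sum_{T'\in F_i(T)}e^{\beta c_i(T')},\qquad\text{and let}\qquad z(T)=\frac1n\sum_{i\in L}\frac{e^{\beta/2}}{Z_i(T)} .$$
Note that $Z_i\ge1$ and $z\le e^{\beta/2}$. The quantity $z$ measures how attractive the top of the tree is. If it exceeded $1$, a small subtree attached to the root would tend to keep growing.

\begin{lemma}\label{lem:root}
$\E z\le1+o(1)$.
\end{lemma}

\begin{proof}
We first show that $z$ changes slowly. Let $j$ be light and $T'\in F_j(T)$, and consider a light point $i\ne j$. By Observation \ref{obs:fiber}(c), we can pair $m-2$ trees of $F_i(T)$ with $m-2$ trees of $F_i(T')$ so that paired trees agree after $j$ is deleted. Their values of $c_i$ differ only through the triples that contain both $i$ and $j$, hence by at most $w(i,j)+2C/n$. Therefore $|Z_i(T)-Z_i(T')|=\Ot(w(i,j)+1/n)$. Also $Z_j(T)=Z_j(T')$. Summing over $i$ and using $d_j\le C$, we find $\zeta=\Ot(1/n)$ such that
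\begin{equation}\label{eq:slow}
|z(T)-z(T')|\le\zeta\qquad\text{whenever $j$ is light and $T'\in F_j(T)$.}
\end{equation}

Let $r=C^2$, and let $\mathcal A_0$ be the set of trees with $z>1+2/C$. For $1\le s\le r$, let $\mathcal A_s$ be the set of trees with $z>1+2/C-s\zeta$ in which one child of the root has exactly $s$ leaves, all of them light. We call the subtree at this child the {\em small side}. For $s=0$ the small side is taken to be empty.

Let $0\le s<r$ and $T\in\mathcal A_s$, and let $i$ be a light point outside the small side. If $s=0$, move $i$ above the root, which can be done in $t_0=1$ way. If $s\ge1$, move $i$ above a node of the small side, which can be done in $t_s=2s-1$ ways. By (\ref{eq:slow}), each resulting tree $T'$ lies in $\mathcal A_{s+1}$ and has $i$ on its small side. Every pair $j,l$ outside the small side of $T'$ satisfies $jl|i$. So (\ref{eq:ci}) gives $c_i(T')\ge\frac12-rC/n$, and
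$$\pi\big(T'\mid F_i(T)\big)\ge\frac{e^{\beta/2-\beta rC/n}}{mZ_i(T)} .$$
The sum of the right-hand side over the light points $i$ outside the small side of $T$ is at least $\frac12z(T)-\Ot(1/n)\ge\frac12(1+1/C)$.

Let $\mathcal A_{s+1}^i$ be the set of trees in $\mathcal A_{s+1}$ with $i$ on the small side. By Lemma \ref{lem:eq},
$$(s+1)\,\nu(\mathcal A_{s+1})=\sum_{i\in L}\nu(\mathcal A^i_{s+1})\ge\sum_{i\in L}\nu_i(\mathcal A^i_{s+1})-n\xi\ge\frac{t_s}{2}\Big(1+\frac1C\Big)\nu(\mathcal A_s)-n\xi .$$
Each factor $t_s/(2s+2)$ is at most $1$, and
$$\prod_{s=0}^{r-1}\frac{t_s}{2s+2}\ge\frac18\prod_{s=2}^{r-1}\frac{s-1}{s+1}\ge\frac1{4r^2}.$$
Iterating the recurrence, we obtain
$$1\ge\nu(\mathcal A_r)\ge\Big(1+\frac1C\Big)^r\Big(\frac{\nu(\mathcal A_0)}{4r^2}-rn\xi\Big).$$
Since $(1+1/C)^r\ge2^C$, this gives $\nu(\mathcal A_0)\le4C^42^{-C}+4r^3n\xi=o(1)$. Finally, $\E z\le1+2/C+e^{\beta/2}\nu(\mathcal A_0)$.
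\end{proof}

For light $i$, let $D_i$ be the expectation, over $T\sim\nu$, of the Kullback--Leibler divergence of $\pi(\cdot\mid F_i(T))$ from the uniform distribution on $F_i(T)$. It measures how strongly $i$ prefers some positions to others. Let $y_i=\beta/2-\ln Z_i$ and $\phi(y)=e^y-1-y\ge0$. The following inequality can be seen as a positive-temperature version of Fact \ref{fact:J}. It says that any such preference shows up as revenue above $1/3$.

\begin{lemma}\label{lem:budget}
There is $e_n=o(1)$, depending only on $n$ and $\beta$, such that
$$\frac1n\sum_{i\in L}\big(D_i+\E\phi(y_i)\big)+\frac\beta n\,\E H_{\bar L}\ \le\ \frac32\beta\delta+e_n .$$
\end{lemma}

\begin{proof}
On a fiber, the density of $\pi(\cdot\mid F_i(T))$ with respect to the uniform distribution is $e^{\beta c_i}/Z_i$. Hence $D_i=\beta\,\E_{\nu_i}c_i-\E\ln Z_i$. By Lemma \ref{lem:eq},
\begin{equation}\label{eq:Di}
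D_i=\beta\big(\E c_i-\tfrac12\big)+\E y_i\pm\Ot(n^{-3/2}).
\end{equation}
Since $z=\frac1n\sum_{i\in L}e^{y_i}$ and $|L|=(1-o(1))n$, Lemma \ref{lem:root} yields
$$\frac1n\sum_{i\in L}\big(D_i+\E\phi(y_i)\big)=\frac\beta n\sum_{i\in L}\E c_i-\frac\beta2+\E z-1+o(1)\le\frac\beta n\sum_{i\in L}\E c_i-\frac\beta2+o(1).$$
The sum $\sum_{i\in L}c_i$ counts a triple at most three times, and at most twice if its paying pair meets $\bar L$. So $\sum_{i\in L}c_i\le3H-H_{\bar L}$. It remains to substitute $3\E H/n=\frac12+\frac32\delta$.
\end{proof}

We may assume $e_n\ge1/C^2$. The left-hand side in Lemma \ref{lem:budget} is nonnegative, so $\delta\ge-e_n$. This is the first claim of Theorem \ref{thm:tradeoff}. Define
$$\eta=\sqrt{\tfrac32\beta\delta_++e_n}\ \ge\ 1/C .$$
For the second claim it suffices to prove
\begin{equation}\label{eq:goal}
\opt-\tfrac13\le O(\eta+1/\beta).
\end{equation}
This is trivial if $\eta>1$, so we assume $\eta\le1$ from now on.

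Let $U_i$ be the Markov kernel that replaces $T$ by a uniformly random tree of $F_i(T)$. For every point $i$, light or not, let $\theta_i=\|\nu-\nu U_i\|_1+1/n\le3$.

\begin{lemma}\label{lem:swap}
We have $\sum_i\theta_i=O(\eta n)$. For all distinct $i,j,l$,
$$\|\nu-\nu\circ\tau_{ij}\|_1=O(\theta_i+\theta_j)\qquad\text{and}\qquad\big|\Pr[\,ij|l\,]-\tfrac13\big|=O(\theta_i+\theta_j+\theta_l).$$
\end{lemma}

\begin{proof}
For light $i$, the inequalities of Pinsker and Jensen give $\|\nu_i-\nu U_i\|_1\le\sqrt{2D_i}$, so $\theta_i\le\sqrt{2D_i}+\xi+1/n$. By Lemma \ref{lem:budget}, $\sum_{i\in L}D_i\le\eta^2n$. The first claim follows from Cauchy--Schwarz and $|\bar L|\le\eta n$.

Markov kernels do not increase $\ell_1$ distances, so $\|\nu-\nu U_iU_j\|_1\le\theta_i+\theta_j$. By Observation \ref{obs:fiber}(c), $\nu U_iU_j$ is within $O(1/n)$ of the law obtained by first deleting both $i$ and $j$ and then inserting them uniformly, one after the other. Given the tree on the other $n-2$ points, this law is uniform over all its extensions. It is therefore invariant under $\tau_{ij}$, which gives the second claim. The third follows because transpositions permute the three events $ij|l$, $il|j$ and $jl|i$.
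\end{proof}

So far we know little about points of large degree, which the process may be unable to move. We now show that if $\eta$ is small then these points carry little weight, and in fact the input is almost regular. Let $S=\{i:d_i>6\}$ and $\vol(S)=\sum_{i\in S}d_i$, and let $V=[n]\setminus S\subseteq L$.

\begin{lemma}\label{lem:regular}
$\vol(S)=O(\eta n)$ and $\sum_i|d_i-1|=O(\eta n)$.
\end{lemma}

\begin{proof}
We have $\phi(y)\ge y^2/3$ for $y\ge-1$, and $\phi(y)\ge|y|/3$ for $y\le-1$. Hence $|y|\le2\sqrt{\phi(y)}+3\phi(y)$, and Lemma \ref{lem:budget} gives $\sum_{i\in L}\E|y_i|=O(\eta n)$. By (\ref{eq:Di}) and $\beta\ge1$,
\begin{equation}\label{eq:half}
\sum_{i\in L}\big|\E c_i-\tfrac12\big|=O(\eta n).
\end{equation}
By (\ref{eq:ci}), $H_S\le H_{\bar L}+\sum_{i\in S\cap L}c_i$. So Lemma \ref{lem:budget} and (\ref{eq:half}) imply
$$\E H_S\le|S|/2+O(\eta n)\le\vol(S)/12+O(\eta n).$$
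The pairs inside $V$ have total weight at most $(n-\vol(S))/2$, and the degrees in $V$ are at most $6$. Thus Lemma \ref{lem:swap} gives
$$\E[H-H_S]=\frac1n\sum_{i<j\text{ in }V}w(i,j)\sum_{l\ne i,j}\Pr[\,ij|l\,]\le\frac{n-\vol(S)}6+O(\eta n).$$
Add the last two inequalities. Since $\E H=n/6+\delta n/2\ge n/6-\eta^2n$, we get $\vol(S)=O(\eta n)$.

It follows that $\sum_id_i\theta_i\le6\sum_i\theta_i+3\vol(S)=O(\eta n)$. Now write $\E c_i$ as a sum over triples, and replace the probability of each of the three outcomes of a triple by $1/3$. The result is $d_i/3+1/6-d_i/n$. By Lemma \ref{lem:swap}, the sum over $i$ of the absolute errors is at most
$$\frac3n\sum_{i<j}w(i,j)\sum_lO(\theta_i+\theta_j+\theta_l)=O\Big(\sum_id_i\theta_i+\sum_l\theta_l\Big)=O(\eta n).$$
Comparing with (\ref{eq:half}) gives $\sum_{i\in V}|d_i-1|=O(\eta n)$. The points of $S$ contribute at most $\vol(S)$.
\end{proof}

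\section{Disorder is unstable}\label{sec:unstable}
In this section we prove (\ref{eq:goal}). Let $\eps=\opt-1/3$, let $T^*$ be an optimal tree, and write $k^*=k_{T^*}$. We will match the points in pairs and examine the effect of exchanging labels within the pairs. For a symmetric matrix $X$ and ordered pairs $p=(i,i')$ and $q=(j,j')$, define
$$X[p,q]=X(i,j)-X(i,j')-X(i',j)+X(i',j').$$
We also write $\tau_p=\tau_{ii'}$ and $\theta_p=\theta_i+\theta_{i'}$.

Identify a node $v$ of a tree with its set of leaves, and let $\sib(v)$ be its sibling. Then
$$k_T(i,j)=\frac1n\sum_{v\ne\text{root}}|\sib(v)|\cdot\mathbf 1[i\in v]\,\mathbf 1[j\in v].$$
Hence $k_T$ is positive semidefinite, and so is the matrix $(k_T[p,q])_{p,q}$. The entries of the latter lie in $[-2,2]$.

\begin{lemma}\label{lem:matching}
There is a set $M$ of disjoint ordered pairs of points of $V$ such that
$$\sum_{p,q\in M,\ p\ne q}w[p,q]\,k^*[p,q]\ge(\eps-O(\eta))\,n .$$
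\end{lemma}

\begin{proof}
Remove at most one point from $V$ to get a set $V'$ of even size. By Lemma \ref{lem:regular}, the number and the total degree of the points outside $V'$ are both $O(\eta n)$. Also $|V'|\ge5n/6-1$. Let $M$ be a uniformly random perfect matching of $V'$, with each pair ordered arbitrarily, and let $i'$ denote the partner of $i$. Expanding $w[p,q]$ shows that the sum in the lemma equals
$$\sum_{i,j\in V',\ j\notin\{i,i'\}}w(i,j)\big(k^*(i,j)-k^*(i,j')-k^*(i',j)+k^*(i',j')\big).$$
Fix distinct $i,j\in V'$. The event $j=i'$ has probability $O(1/n)$. Outside it, $(i',j')$ is within total variation distance $O(\eta)$ of a uniform element of $[n]^2$.

Let $x_i=\frac1n\sum_lk^*(i,l)\in[0,1]$, and let $\bar x$ be the average of the $x_i$. Counting triples gives $\sum_{i<j}k^*(i,j)=\frac1n\binom n3$, so $\bar x=\frac13\pm O(1/n)$. Up to an error $O(\eta n)$, the expectation of the sum over the choice of $M$ is
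$$\sum_{i,j\in[n]}w(i,j)\big(k^*(i,j)-x_i-x_j+\bar x\big)=n\opt-2\sum_id_ix_i+n\bar x .$$
By Lemma \ref{lem:regular}, $\sum_id_ix_i=n\bar x\pm O(\eta n)$. So the expectation is $\eps n\pm O(\eta n)$, and some matching attains at least the expectation.
\end{proof}

Fix such an $M$. Let $\kappa(T)$ be the average of $k_T[(i,i'),(j,j')]^2$ over all ordered quadruples of distinct points, and let $\kappa=\E\kappa(T)$.

\begin{lemma}\label{lem:kappa}
We have $2^{-13}\le\kappa\le4$. For distinct $p,q\in M$,
$$\E\,k_T[p,q]^2=\kappa\pm O(\theta_p+\theta_q+\eta).$$
\end{lemma}

\begin{proof}
In any tree $T$, descend from the root through larger children. Let $u$ be the first node with at most $n/2$ leaves, and $v$ the first with at most $n/4$ leaves. Then $|v|>n/8$. Take $i,j\in v$ and $i',j'\notin u$. The numbers $|T_{i,j'}|$ and $|T_{i',j}|$ are sizes of proper ancestors of $u$. So both exceed $n/2$, and the larger is at least $|T_{i',j'}|$. Therefore
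$$n\,k_T[(i,i'),(j,j')]=|T_{i,j'}|+|T_{i',j}|-|T_{i',j'}|-|T_{i,j}|\ge n/2-n/4 .$$
Such quadruples form a fraction at least $2^{-8}-o(1)$ of all quadruples. Hence $\kappa(T)\ge2^{-13}$. The upper bound is clear.

For the second claim, take a quadruple $l_1,\dots,l_4$ disjoint from $p$ and $q$. Four transpositions exchange it with $(p,q)$. By Lemma \ref{lem:swap}, they change $\nu$ by $O(\theta_p+\theta_q+\theta_{l_1}+\dots+\theta_{l_4})$ in $\ell_1$. Now average over the quadruples. Those that meet $p$ or $q$ form an $O(1/n)$ fraction.
\end{proof}

For $p\in M$ let $g_p(T)=\sqrt{\pi(\tau_pT)/\pi(T)}$. The next lemma is a discrete integration by parts.

\begin{lemma}\label{lem:parts}
We have $\E g_p^2\le2$. For distinct $p,q\in M$,
$$\E\big[k_T[p,q]\,g_pg_q\big]=-\frac\beta4\,w[p,q]\,\big(\kappa\pm O(\theta_p+\theta_q+\eta)\big)\pm\Ot(n^{-3/2}).$$
\end{lemma}

\begin{proof}
For $\sigma\in\{\tau_p,\tau_q,\tau_p\tau_q\}$ let $h_\sigma(T)=f(T)\pi(\sigma T)$. Lemma \ref{lem:eq}, applied twice in the last case, gives $\|h_\sigma-\nu\circ\sigma\|_1=\Ot(n^{-3/2})$. In particular $\E g_p^2=\sum_Th_{\tau_p}(T)\le2$. By Lemma \ref{lem:swap} and $\theta_p\ge1/n$, we also get
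\begin{equation}\label{eq:h}
\|h_\sigma-\nu\|_1=O(\theta_p+\theta_q).
\end{equation}

Write $k(T)=k_T[p,q]$, and let
$$A(T)=f(T)\sqrt{\pi(\tau_pT)\pi(\tau_qT)},\qquad B(T)=f(T)\sqrt{\pi(T)\pi(\tau_p\tau_qT)} .$$
The expectation in the lemma is $\Gamma=\sum_Tk(T)A(T)$. Substitute $\tau_pT$ for $T$ in this sum and note that $k(\tau_pT)=-k(T)$. Then use Lemma \ref{lem:eq} to replace $f(\tau_pT)$ by $f(T)$. This gives $\Gamma=-\sum_Tk(T)B(T)\pm\Ot(n^{-3/2})$. Averaging the two expressions,
\begin{equation}\label{eq:Gamma}
\Gamma=\frac12\sum_Tk(T)\big(A(T)-B(T)\big)\pm\Ot(n^{-3/2}).
\end{equation}

In the mixed difference below, all pairs cancel except those with one point in $p$ and one in $q$. Thus
$$H(T)-H(\tau_pT)-H(\tau_qT)+H(\tau_p\tau_qT)=w[p,q]\,k(T).$$
So $B(T)=A(T)\exp\big(\frac\beta2w[p,q]k(T)\big)$. By the mean value theorem,
$$A(T)-B(T)=-\tfrac\beta2\,w[p,q]\,k(T)\,\lambda(T)$$
for some $\lambda(T)$ between $A(T)$ and $B(T)$.

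Now $A$ is the geometric mean of $h_{\tau_p}$ and $h_{\tau_q}$, and $B$ is the geometric mean of $\nu$ and $h_{\tau_p\tau_q}$. Therefore $|\lambda-\nu|\le\sum_\sigma|h_\sigma-\nu|$ pointwise, and (\ref{eq:h}) gives
$$\sum_Tk(T)^2\lambda(T)=\E\,k(T)^2\pm O(\theta_p+\theta_q).$$
Substitute into (\ref{eq:Gamma}) and apply Lemma \ref{lem:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
It remains to prove (\ref{eq:goal}). The entrywise product of two positive semidefinite matrices is positive semidefinite. So every tree $T$ satisfies
$$\sum_{p,q\in M}k^*[p,q]\;k_T[p,q]\;g_p(T)\,g_q(T)\ge0 .$$
Take expectations and apply Lemma \ref{lem:parts}. The terms with $p=q$ contribute at most $8|M|\le4n$. The errors $\Ot(n^{-3/2})$ add up to $\Ot(\sqrt n)\le n$.

For $p=(i,i')\in M$ we have $\sum_{q\ne p}|w[p,q]|\le d_i+d_{i'}\le12$. Hence, by Lemma \ref{lem:swap},
$$\sum_{p\ne q}|w[p,q]|\,(\theta_p+\theta_q+\eta)=O(\eta n).$$
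We conclude that
$$\frac\beta4\Big(\kappa\sum_{p\ne q}w[p,q]\,k^*[p,q]-O(\eta n)\Big)\le5n .$$
Lemma \ref{lem:matching} and $\kappa\ge2^{-13}$ now give $\eps\le O(\eta+1/\beta)$, as required.
\end{proof}

\section{Large neighborhoods cannot replace noise}\label{sec:gap}
The usual remedy for poor local optima is to allow larger moves, such as pruning a subtree and regrafting it elsewhere. In this section we show that this does not improve the worst-case ratio. The theorem covers, for example, all sequences of $o(n/\log n)$ such moves.

\begin{theorem}\label{thm:gap}
For every $\gamma>0$ there is $\alpha>0$ with the following property. Let $n$ be a sufficiently large power of two, and let $T$ be a complete balanced HC tree. For every family $\mathcal N$ of at most $2^{\alpha n}$ HC trees, there is a similarity function $w$ such that
$$\rev(T')\le\rev(T)\ \text{ for all }T'\in\mathcal N,\qquad\val(T)\le\tfrac13+\gamma,\qquad\opt\ge1-\gamma .$$
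\end{theorem}

\begin{proof}
Let $Q\ge4$ be a power of two, large in terms of $\gamma$. We call the $Q^3$ subtrees of $T$ with $n/Q^3$ leaves the {\em blocks}. Color each block uniformly at random with $Q$ colors, using every color equally often. For $i\ne j$ in the same block, let $h(i,j)$ be the depth of their lowest common ancestor, measured from the root of the block. For $i\ne j$ define
$$w(i,j)=Q\cdot\mathbf 1[\text{same color}]+\big(Q^2+Q\,h(i,j)\big)\cdot\mathbf 1[\text{same block}].$$

We first fix a good coloring. Let $u_i=\sqrt Q\,\mathbf e_{\text{color}(i)}-Q^{-1/2}(1,\dots,1)\in\mathbb R^Q$. Then $\langle u_i,u_j\rangle=Q\cdot\mathbf 1[\text{same color}]-1$, and the vectors $u_i$ sum to zero on each block. For a set $v$ of points and a block $X$, let $a_X(v)=\|\sum_{i\in v\cap X}u_i\|$. For every coloring,
\begin{equation}\label{eq:a1}
a_X(v)\le\sqrt Q\,\min\{|X\cap v|,|X\setminus v|\}\le\frac{2Q^{7/2}}{n}\,|X\cap v|\,|X\setminus v| .
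\end{equation}
For fixed $v$, the number of points of a given color in $v\cap X$ is hypergeometric with mean $|v\cap X|/Q$. It deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/n}$ \cite{Hoe63}. Hence the inequality
\begin{equation}\label{eq:a2}
\sum_Xa_X(v)\le n/Q^3
\end{equation}
fails with probability $e^{-\Omega_Q(n)}$. If $\alpha$ is small enough, a union bound gives a coloring that satisfies (\ref{eq:a2}) for every node $v$ of every tree in $\mathcal N$.

Let $T'\in\mathcal N$. We compare the payments of the triples in $T$ and in $T'$.

{\em Triples inside one block.} If the paying pair changes, the block term falls by at least $Q$, and the color term rises by at most $Q$. So there is no gain.

{\em Triples with exactly two points in a common block.} In $T$ these two points form the paying pair. Call the triple {\em broken} if they do not in $T'$, and let $b$ be the number of broken triples. Each broken triple loses at least $Q^2-Q$.

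{\em Triples that meet three blocks.} Such a triple pays $1+\langle u_i,u_j\rangle$ when $ij|l$. Let $G(T)$ and $G(T')$ be the sums of these inner products in the two trees. In $T$ the paying pair depends only on the three blocks, so $G(T)=0$. In $T'$ we have $ij|l$ exactly when $i,j\in v$ and $l\in\sib(v)$ for some node $v$, which is then unique. By (\ref{eq:a1}) and (\ref{eq:a2}),
$$G(T')\le\frac12\sum_v\sum_{l\in\sib(v)}\Big(\sum_{X\not\ni l}a_X(v)\Big)^2\le\sqrt Q\sum_v\sum_{l\in\sib(v)}\sum_{X\not\ni l}|X\cap v|\,|X\setminus v| .$$
The last sum counts the tuples $(v,l,i,i')$ with $l\in\sib(v)$, $i\in v$ and $i'\notin v$, where $i$ and $i'$ share a block that does not contain $l$. The triple $\{i,i',l\}$ is then broken, and $v$ is determined by $i$ and $l$. Hence $G(T')\le2\sqrt Q\,b$.

Altogether, $\rev(T')-\rev(T)\le\big(2\sqrt Q-(Q^2-Q)\big)b\le0$.

It remains to estimate the values. The color terms of $w$ have total weight $(n^2-Qn)/2$. In a block of size $s$, at most $s^2/2^{t+1}$ pairs have $h\ge t$. So the block terms have total weight at most $\frac{n^2}{2Q^3}(Q^2+Q)\le n^2/Q$, and $W=(1\pm O(1/Q))\,n^2/2$. A tree in which each color class is a subtree therefore has value $1-O(1/Q)$.

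In $T$, the triples that meet three blocks pay at most $\binom n3$ in total, because $G(T)=0$. There are at most $n^3/Q^3$ other triples, and their color terms contribute at most $n^3/Q^2$. The block terms contribute at most $n^3/Q$. Thus $\val(T)\le1/3+O(1/Q)$.
\end{proof}

For $\gamma\le1/3$, Theorem \ref{thm:main} applies to these inputs with $\eps=1/3$. Started at the same tree $T$, the noisy local search exceeds the value $1/3$ by a constant that does not depend on $\gamma$.

\section{Concluding Remarks}
We have shown that on large inputs, interchanges with the Metropolis rule beat the ratio $1/3$ in polynomial time from any initial tree. Local optimality in a fixed neighborhood of subexponential size does not give such a guarantee. We close with some questions that our analysis leaves open.

\begin{itemize}
\item We have not optimized the constants, the exponent in $\eps^3$, or the number of steps. What is the true approximation ratio of simulated annealing with interchanges? Our proof uses one temperature at a time, so it takes no advantage of slow cooling.

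\item Theorem \ref{thm:gap} concerns the worst local optimum. It does not determine the ratio of noiseless local search started from a uniformly random tree.

\item For the dissimilarity objective, average link has the tight ratio $2/3$ \cite{CCN19}. Does noise break this barrier as well? Our treatment of points of large degree in Lemma \ref{lem:budget} depends on the sign of the weights.
\end{itemize}

\begin{thebibliography}{HMRW24}

\bibitem[AAV20]{AAV20}
N. Alon, Y. Azar, and D. Vainstein, \emph{Hierarchical clustering: A 0.585 revenue approximation}, COLT 2020, pp.~153--162.

\bibitem[AK14]{AK14}
O. Arslan and D. E. Koditschek, \emph{Anytime hierarchical clustering}, arXiv:1404.3439, 2014.

\bibitem[Ald00]{Ald00}
D. J. Aldous, \emph{Mixing time for a Markov chain on cladograms}, Combin. Probab. Comput. \textbf{9} (2000), 191--204.

\bibitem[BCE$^+$22]{BCE22}
K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and S. Zhang, \emph{Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo}, COLT 2022.

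\bibitem[CCN19]{CCN19}
M. Charikar, V. Chatziafratis, and R. Niazadeh, \emph{Hierarchical clustering better than average-linkage}, SODA 2019, pp.~2291--2304.

\bibitem[CYL$^+$20]{CYL20}
V. Chatziafratis, G. Yaroslavtsev, E. Lee, K. Makarychev, S. Ahmadian, A. Epasto, and M. Mahdian, \emph{Bisect and conquer: Hierarchical clustering via max-uncut bisection}, AISTATS 2020, pp.~3121--3132.

\bibitem[Das16]{Das16}
S. Dasgupta, \emph{A cost function for similarity-based hierarchical clustering}, STOC 2016, pp.~118--127.

\bibitem[HMRW24]{HMRW24}
B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu, \emph{Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses}, arXiv:2411.09075, 2024.

\bibitem[Hoe63]{Hoe63}
W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem[Jow24]{Jow24}
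H. Jowhari, \emph{Hierarchical clustering via local search}, arXiv:2405.15983, 2024.

\bibitem[JS98]{JS98}
M. Jerrum and G. B. Sorkin, \emph{The Metropolis algorithm for graph bisection}, Discrete Appl. Math. \textbf{82} (1998), 155--175.

\bibitem[KGV83]{KGV83}
S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi, \emph{Optimization by simulated annealing}, Science \textbf{220} (1983), 671--680.

\bibitem[LMR$^+$24]{LMR24}
K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, \emph{Locally stationary distributions: A framework for analyzing slow-mixing Markov chains}, FOCS 2024; arXiv:2405.20849.

\bibitem[Mic97]{Mic97}
L. Miclo, \emph{Remarques sur l'hypercontractivit\'e et l'\'evolution de l'entropie pour des cha\^{\i}nes de Markov finies}, S\'eminaire de Probabilit\'es XXXI, Springer, 1997, pp.~136--167.

\bibitem[MRR$^+$53]{MRR53}
N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller, \emph{Equation of state calculations by fast computing machines}, J. Chem. Phys. \textbf{21} (1953), 1087--1092.

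\bibitem[MW17]{MW17}
B. Moseley and J. R. Wang, \emph{Approximation bounds for hierarchical clustering: Average linkage, bisecting $k$-means, and local search}, NIPS 2017, pp.~3094--3103.

\end{thebibliography}

\end{document}
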